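# Lower Bounds on Every Graph for Convex Formulations and LP-Based Branch-and-Bound for the Maximum Edge-Weighted Clique Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers for the maximum edge-weighted clique problem (MEWCP) use mathematical programming or pruning bounds to avoid enumerating cliques. We prove unconditional limits on both approaches, and the limits apply to each individual graph. Let $G$ have $n$ vertices. Let $M$ count all cliques of $G$ when weights may have either sign, and the maximum cliques when weights must be positive. (1) Every exact linear formulation of MEWCP on $G$ has size at least $M^{1-\varepsilon}/n^{O(1/\varepsilon^2)}$, for each $0<\varepsilon<1$. Thus, for signed weights, listing the cliques is a nearly optimal formulation on every graph. Every exact semidefinite formulation has size $\Omega(M^{1/8}/n^4)$. (2) Branch-and-bound needs $M/2^{o(n)}$ nodes on some weighting of $G$, whatever its branching rule, if it prunes with polynomial-size linear relaxations chosen from a fixed list of $2^{O(n\log n)}$. In particular, the $O^*(3^{n/3})$ bound of Liu, Xiao, and Zhou has the best possible base among such solvers. (3) The underlying theorems hold for quadratic optimization over an arbitrary set of 0/1 vectors.

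## Introduction

The *maximum edge-weighted clique problem* (MEWCP) asks for a clique whose edges have the largest total weight. The *maximum vertex-weighted clique problem* (MVWCP) places the weights on vertices. Many graphs with exponentially many maximal cliques are easy for MVWCP, perfect graphs being the standard example. We ask whether any graph has structure that helps in the same way for MEWCP.

Liu, Xiao, and Zhou (2024) suggested that the two problems differ in an essential way. They proved that MEWCP is NP-hard at minimum degree $n-2$, where MVWCP is easy. They also designed the solver MEWCat, which strengthens the coloring bound of Shimizu, Yamaguchi, and Masuda (2020) and runs in $O^*(3^{n/3})$ time. Here $3^{n/3}$ is the bound of Moon and Moser (1965) on the number of maximal cliques, and the analysis does not use the coloring bound. This leaves open whether a finer analysis or a stronger bound could lower the base.

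Some limits of pruning are known. Ciccarelli et al. (2025) showed that three main upper bounds for MEWCP can exceed the optimum by an unbounded factor. For unweighted cliques, Lavnikevich (2013) gave an $\Omega(2^{n/5})$ lower bound for coloring-based solvers.

Lower bounds on formulations follow the approach of Yannakakis (1991). Fiorini et al. (2015) used squares of affine functions to show that quadratic optimization over $\{0,1\}^n$ needs linear programs of exponential size. Kaibel and Weltge (2015) obtained the bound $1.5^n$. For semidefinite programs, Lee, Raghavendra, and Steurer (2015) proved a bound of $2^{n^{\Omega(1)}}$, and exponential bounds have appeared recently (Kothari and Lin 2026; see also arXiv:2612.35578). These results treat particular feasible sets. For an arbitrary set of $M$ Boolean vectors, projecting onto a cube by the Sauer–Shelah lemma gives only $M^{\Omega(1/\log n)}$.

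Our contributions are the following.

- We determine the linear formulation size of signed MEWCP on every graph, up to a factor $M^{\varepsilon}n^{O(1/\varepsilon^2)}$. It is the number $M$ of cliques. The semidefinite size is polynomially related to it, up to a polynomial in $n$. For positive weights, the lower bounds hold with the number of maximum cliques (Theorems 1 and 2).
- We extend the linear bound to search trees that depend on the weights, provided the relaxations come from a list of bounded length. This shows that the base $3^{1/3}$ is tight for MEWCat and cannot be lowered by another bound of the same type (Corollary 2).
- We prove the bounds for every set $F\subseteq\{0,1\}^n$ (Theorems 3 and 4). They therefore also apply to quadratic optimization over the spanning trees, perfect matchings, or Hamiltonian cycles of any given graph.

Table 1 shows the resulting separation between vertex weights and edge weights. It persists when the graph is unrestricted.

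| Graphs | MVWCP | MEWCP |
|---|---|---|
| Minimum degree $\ge n-2$ | $O(n)$ | $2^{n/2\pm o(n)}$ |
| Minimum degree $\ge n-3$ | $O(n)$ | $3^{n/3\pm o(n)}$ |
| All graphs | $O^*(1.381^n)$ | $3^{n/3\pm o(n)}$ |

Table 1: Worst-case size of a smallest exact linear formulation for positive weights.

## Preliminaries

Let $G=(V,E)$ have $n\ge2$ vertices. For a clique $C$, let $\chi(C)\in\{0,1\}^E$ be the incidence vector of its edges. A *weighting* is a vector $w\in\mathbb Z^E$. We write $w(C)=w\cdot\chi(C)$ and $\operatorname{opt}(w)=\max_C w(C)$. The $O^*$ notation hides polynomial factors, logarithms have base 2, and

$$\Delta=\Delta(n,M)=\log n+(\log M)^{2/3}(\log n)^{1/3}.$$

A *relaxation* is a pair $(X,P)$. Its *region* $X$ is a family of cliques, and $P\subseteq\mathbb R^E$ contains $\chi(C)$ for each $C\in X$. It is *linear of size $R$* if $P$ is an affine image of a polyhedron with $R-1$ inequalities. Additional variables and equations are free. It is *semidefinite of size $R$* if $P$ is an affine image of an affine section of the cone of positive semidefinite (psd) matrices of order $R-1$.

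A relaxation is *closed* for $w$ if $\sup_{z\in P}w\cdot z\le\operatorname{opt}(w)$. An *exact formulation* for a class of weightings is a relaxation whose region contains all cliques and which is closed for every weighting in the class.

The next lemma is standard (Yannakakis 1991; Gouveia, Parrilo, and Thomas 2013; Fiorini et al. 2015).

**Lemma 1.** *A linear relaxation $(X,P)$ of size $R$ determines functions $a_1,\dots,a_R:X\to\mathbb R_{\ge0}$ with the following property. Whenever $\tau\ge\sup_P w\cdot z$, the function $\tau-w(C)$ on $X$ is a nonnegative combination of them. A semidefinite relaxation of size $R$ determines psd matrices $A_C$ of order at most $R$ such that each such function equals $\operatorname{Tr}(A_CB)$ for some psd $B$.*

*Proof.* Fix a preimage of each $\chi(C)$. In the linear case, take its slacks and the constant 1, and apply LP duality. In the semidefinite case, pass to the smallest face of the cone that contains the feasible set. The program is then strictly feasible, so the dual optimum is attained without a gap. Let $A_C$ be the preimage with an extra diagonal entry 1. □

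We use two classical facts.

- **Sauer–Shelah lemma** (Sauer 1972; Shelah 1972). A subset of $\{0,1\}^n$ with at least $n^k$ points takes all $2^k$ patterns on some $k$ coordinates.
- **Markov's polynomial inequality.** A real polynomial $p$ of degree at most $d$ satisfies $\max_I|p'|\le(d^2/\sigma)\max_I|p|$ on an interval $I$ of length $2\sigma$.

## The Branch-and-Bound Framework

A solver may inspect the weights before it chooses a branching vertex or a coloring. We model this with a *menu*, which is a finite set of linear relaxations. The menu may depend on $G$, but it is fixed before the weights.

A *certificate* for $w$ is a subset of the menu whose members are closed for $w$ and whose regions cover all optimal cliques. Its *cost* is the sum of their sizes. A run of branch-and-bound gives a certificate if each optimal clique is either evaluated or pruned by a relaxation in the menu. An evaluated clique counts as a one-point relaxation of size 1. The branching rule is unrestricted, and the solver may know the optimum in advance. Rules that discard only suboptimal cliques are free.

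**Theorem 1.** *Let $G$ be any graph, let $w_0$ be a weighting with $M$ optimal cliques, and fix a menu of $Q\ge1$ relaxations. There is a weighting $w$, positive if $w_0$ is positive, for which every certificate has cost at least*

$$M\cdot2^{-O(\Delta+\sqrt{\Delta\log Q})}.$$

*If $w_0\in\{0,1\}^E$, the entries of $w$ have $O(n^2)$ bits.*

**Theorem 2.** *Let $G$, $w_0$, and $M$ be as above. Every exact semidefinite formulation for all weightings has size $\Omega(M^{1/8}/n^4)$. If $w_0$ is positive, the same holds for formulations that are exact only for positive weightings.*

All implicit constants are absolute. For $w_0=0$, the number $M$ counts all cliques. For the all-ones weighting on a graph with an edge, it counts the maximum cliques.

## A New Bound on Level Sets

For $A\subseteq\{0,1\}^n$ and $g\in\mathbb Z^n$, *level $s$* of $A$ is the set $\{x\in A:g\cdot x=s\}$. Let $N_A(s)$ be its size. We construct a random $g$ under which a large level rarely lies next to a much smaller one, whatever the set $A$ is.

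Fourier analysis of random subset sums appears in work of Sherstov (2013). Rao and Yehudayoff (2022) proved smoothness of inner products between large subsets of the cube. Our first lemma is in this spirit. The later lemmas handle levels that contain only a tiny fraction of $A$.

Put $D=20n$. For an integer $\sigma\ge2$, a *$\sigma$-spread vector* $h\in\mathbb Z^n$ has independent coordinates, each the sum of $n$ independent uniform elements of $\{0,\dots,\sigma-1\}$. Thus $0\le h\cdot x<n^2\sigma$ for all $x\in\{0,1\}^n$.

Let $\Phi$ map $\mathbb Z$ to a Euclidean space. Define $\operatorname{err}_\sigma(\Phi)$ to be the least $\eta$ with this property: for every interval of length at most $2\sigma$, some polynomial of degree less than $D$ is within $\eta$ of $\Phi$ at all integers in the interval. Integer translations of the argument preserve this quantity.

**Lemma 2.** *Let $g=g_0+h$, where $g_0\in\mathbb Z^n$ is fixed and $h$ is $\sigma$-spread. For each $x\in A$, fix a vector $v_x$ of norm at most 1. Put $\Phi(s)=\sum_{x\in A:\,g\cdot x=s}v_x$. Then $\mathbb E\operatorname{err}_\sigma(\Phi)^2\le4|A|$.*

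*Proof.* Assume $A\ne\emptyset$. Write $e(\theta)=e^{2\pi i\theta}$ and $\widehat\Phi(\theta)=\sum_xv_xe(\theta g\cdot x)$. Then

$$\Phi(s)=\int_{-1/2}^{1/2}\widehat\Phi(\theta)e(-\theta s)\,d\theta.$$

Let $\Phi_0(s)$ be the part of this integral over $|\theta|<1/\sigma$. It is real and is defined for all real $s$.

For $1/\sigma\le|\theta|\le1/2$, each coordinate $h_c$ satisfies

$$|\mathbb E\,e(\theta h_c)|=\left|\frac{\sin\pi\sigma\theta}{\sigma\sin\pi\theta}\right|^n\le(2\sigma|\theta|)^{-n}\le2^{-n}.$$

Distinct points of $A$ differ by $\pm1$ in some coordinate. Expanding the square therefore gives $\mathbb E\|\widehat\Phi(\theta)\|^2\le|A|+2^{-n}|A|^2\le2|A|$ for these $\theta$. By Cauchy–Schwarz,

$$\mathbb E\sup_{s\in\mathbb Z}\|\Phi(s)-\Phi_0(s)\|^2\le2|A|.$$

The $D$-th derivative of $\Phi_0$ has norm at most $|A|(2\pi/\sigma)^D$. On an interval of length at most $2\sigma$, the Taylor polynomial at the midpoint has error at most $2^n(2\pi)^D/D!\le2^{n-D}\le1/2$. Hence $(\mathbb E\operatorname{err}_\sigma(\Phi)^2)^{1/2}\le\sqrt{2|A|}+1/2\le2\sqrt{|A|}$. □

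A polynomial of low degree crosses a given height only a few times, so sharp drops are rare. To make them much rarer, we find many pieces of $A$ that move independently and must all drop at the same place.

**Lemma 3.** *Let $g$ be as in Lemma 2. Fix $A$, integers $s$, $k\ge1$, and $1\le d\le\sigma/2$, and a number $H\ge2n^k$. Consider the event that $N_A(s)\le H/(8n^k)$ and $N_A(s')\ge H$ for some $s'$ with $|s'-s|\le d$. Its probability is at most*

$$\frac{256\,n^{3k}|A|}{H^2}+\left(\frac{60\,n^2d}{\sigma}\right)^k.$$

*Proof.* Put $b=H/(2n^k)$. For a set $S$ of $k$ coordinates and $i\in S$, let $A_{S,i}$ consist of the points of $A$ that equal 1 at $i$ and 0 on $S\setminus\{i\}$. We can write

$$N_{A_{S,i}}(u)=\nu_{S,i}(u-g_i),$$

where the function $\nu_{S,i}$ depends only on the coordinates of $g$ outside $S$.

Call $(S,i)$ *smooth* if $\operatorname{err}_\sigma(\nu_{S,i})<b/4$. The pieces for a fixed $S$ are disjoint. By Lemma 2 and a union bound, some pair fails to be smooth with probability at most $64n^k|A|/b^2$. This is the first term of the claimed bound.

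Let $T_{S,i}$ be the set of integers $u$ such that $\nu_{S,i}(u)\le b/4$ and $\nu_{S,i}(u')\ge b$ for some $u'$ within distance $d$ of $u$. Suppose $(S,i)$ is smooth, and take a block of $\sigma$ consecutive integers. On the block enlarged by $d$ at both ends, some polynomial $p$ of degree less than $D$ approximates $\nu_{S,i}$ with error less than $b/4$. If $u\in T_{S,i}$ lies in the block, then $p(u)<b/2<p(u')$. So $p-b/2$ is nonzero and has a root within distance $d$ of $u$. The block therefore contains at most $D(2d+1)\le60nd$ members of $T_{S,i}$.

Now suppose the event occurs. We claim that, for some $S$, every pattern on $S$ is taken by at least $b$ points of level $s'$. Otherwise, for each $S$, delete the points of one pattern that occurs fewer than $b$ times. At least $H-n^kb=H/2\ge n^k$ points remain, and they miss a pattern on every $S$. This contradicts the Sauer–Shelah lemma. Since $N_A(s)\le b/4$, the claim gives $s-g_i\in T_{S,i}$ for all $i\in S$.

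Fix $S$ and condition on the coordinates outside it. The variables $g_i$, $i\in S$, are independent, and each is a mixture of uniform distributions on blocks of $\sigma$ integers. If all pairs $(S,i)$ are smooth, the $k$ memberships hold with probability at most $(60nd/\sigma)^k$. Summing over the at most $n^k$ sets $S$ gives the second term. □

Lemma 3 is strongest when one level holds a large share of $A$. We arrange this by passing to a window of a suitable scale. For $\Gamma\ge1$, define the *cliff height*

$$\operatorname{cl}(A,g)=\max\{N_A(s'):|s-s'|=1,\ N_A(s)\le N_A(s')/\Gamma\}.$$

**Lemma 4.** *Let $2\le M\le2^n$. There are an integer $\Gamma=2^{O(\Delta)}$ and a random $g\in\mathbb Z^n$ such that $0\le g\cdot x<\Gamma$ on $\{0,1\}^n$, and $\mathbb E\operatorname{cl}(A,g)\le\Gamma^2$ for every $A$ with $|A|\le M$.*

*Proof.* Set

$$J=\lceil(\log M/\log n)^{1/3}\rceil,\qquad k=J^2,\qquad\rho=\lceil180n^4M^{1/k}\rceil.$$

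For $0\le j\le J$, let $\sigma_j=\rho^j$ and $d_j=3n^2\sigma_j$. Note that $2d_{j-1}+1\le\sigma_j$. Put

$$L=\sigma_JM^{1/J},\qquad\Gamma=\lceil800Jn^{3k+2}\sigma_JL^2\rceil.$$

Then $\log\Gamma=O(J^2\log n+(\log M)/J)=O(\Delta)$. Let $g=h_1+\dots+h_J$, where the vectors $h_j$ are independent and $h_j$ is $\sigma_j$-spread. We have $0\le g\cdot x<2n^2\sigma_J\le\Gamma$.

We show that

$$\Pr[\operatorname{cl}(A,g)\ge H]\le\Gamma/H.\tag{1}$$

Only the range $\Gamma\le H\le M$ needs proof. Suppose that $s,s'$ witness the event, and let $K_j=|\{x\in A:|g\cdot x-s|\le d_j\}|$. Since $K_0\ge1$ and $K_J\le M$, some $j\ge1$ satisfies $K_j\le M^{1/J}K_{j-1}$. Define

$$A'=\{x\in A:|(g-h_j)\cdot x-s|\le2n^2\sigma_j\}.$$

This set contains every point counted by $K_{j-1}$, and all its points are counted by $K_j$. Thus

$$H\le N_A(s')\le K_{j-1}\le|A'|\le M^{1/J}K_{j-1}.$$

Put $H'=|A'|/L$. Some level of $A'$ within distance $d_{j-1}$ of $s$ has at least $K_{j-1}/\sigma_j\ge H'$ points. On the other hand, $N_{A'}(s)\le|A'|/\Gamma\le H'/(8n^k)$. Also $H'\ge\Gamma/L\ge2n^k$. So the event of Lemma 3 occurs for $A'$, $H'$, and $d_{j-1}$.

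For fixed $s$ and $j$, the set $A'$ does not depend on $h_j$. Condition on the other summands of $g$, and apply Lemma 3 whenever $|A'|\ge H$. The probability for this pair $(s,j)$ is at most

$$\frac{256n^{3k}L^2}{H}+\left(\frac{180n^4}{\rho}\right)^k\le\frac{256n^{3k}L^2}{H}+\frac1M\le\frac{257n^{3k}L^2}{H}.$$

There are $J$ choices of $j$ and at most $3n^2\sigma_J$ choices of $s$, which proves (1). Summing (1) over $H=1,\dots,M$ gives $\mathbb E\operatorname{cl}(A,g)\le\Gamma(1+\ln M)\le\Gamma^2$. □

## Lower-Bound Analysis

In this section, $F\subseteq\{0,1\}^n$ is an arbitrary set of $M\ge2$ points.

### Linear Relaxations

A *system of size $R\ge1$* consists of a region $X\subseteq F$ and functions $a_1,\dots,a_R:X\to\mathbb R_{\ge0}$. It *certifies* $f$ if the restriction of $f$ to $X$ is a nonnegative combination of the $a_i$.

**Theorem 3.** *Fix $Q\ge1$ systems. There is a quadratic polynomial $f$, with integer coefficients of $O(n^2)$ bits and $\min_Ff=0$, that has the following property. If some of the systems certify $f$ and their regions cover the zeros of $f$ in $F$, then their total size is at least $M\cdot2^{-O(\Delta+\sqrt{\Delta\log Q})}$.*

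*Proof.* Let $m=\lfloor\sqrt{(\log Q)/\Delta}\rfloor+1$. If $m>n$, the bound is trivial and we take $f=0$. We may also discard all systems of size greater than $M$.

Draw independent vectors $g_1,\dots,g_m$ from Lemma 4. Starting with $Z_0=F$, let $t_j$ be the smallest most frequent value of $g_j\cdot x$ on $Z_{j-1}$, and put $Z_j=\{x\in Z_{j-1}:g_j\cdot x=t_j\}$. Then $|Z_m|\ge M/\Gamma^m$. Define

$$f(x)=\sum_{j=1}^m\Lambda^{m-j}(g_j\cdot x-t_j)^2,\qquad\Lambda=5\Gamma^4M^2.$$

Its zero set in $F$ is $Z_m$. Its coefficients have $O(mn)$ bits, since $\Delta=O(n)$. Moreover,

$$f\le2\Gamma^2\Lambda^{m-j}\ \text{ on }Z_{j-1},\qquad f\le2\Gamma^2\Lambda^{m-j-1}\ \text{ on }Z_j.\tag{2}$$

For a system $(X;a_1,\dots,a_R)$, put $X_j=X\cap Z_{j-1}$ and

$$A_{j,i}=\Big\{x\in X_j:a_i(x)\ge\frac{\max_{X_j}a_i}{2\Gamma^2M}\Big\},\qquad Y_j=\operatorname{cl}(X_j,g_j)+\sum_{i=1}^R\operatorname{cl}(A_{j,i},g_j).$$

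These sets are determined by $g_1,\dots,g_{j-1}$. By Lemma 4, the expectation of $Y_j$ given those vectors is at most $2R\Gamma^2$. Hence $\prod_jY_j/(2R\Gamma^2)^m$ has expectation at most 1. Summing over the systems, we can fix an outcome in which every system satisfies

$$\prod_{j=1}^mY_j\le Q\,(2R\Gamma^2)^m.\tag{3}$$

Suppose that a system certifies $f$, say $f=\sum_ib_ia_i$ on $X$ with $b_i\ge0$. Let $K=|X\cap Z_m|$. We claim that $Y_j\ge K/\Gamma$ for every $j$.

Under $g_j$, level $t_j$ of $X_j$ has at least $K$ points. If level $t_j+1$ has at most $K/\Gamma$ points, then $\operatorname{cl}(X_j,g_j)\ge K$ and the claim holds.

Otherwise, take any $x$ in level $t_j+1$ of $X_j$. Since $f(x)\ge\Lambda^{m-j}$ and $R\le M$, some index $i$ satisfies $b_ia_i(x)\ge\Lambda^{m-j}/M$. By (2), we have $b_i\max_{X_j}a_i\le2\Gamma^2\Lambda^{m-j}$, so $x\in A_{j,i}$. Every $y\in A_{j,i}$ satisfies

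$$f(y)\ge b_ia_i(y)\ge\frac{b_ia_i(x)}{2\Gamma^2M}\ge\frac{\Lambda^{m-j}}{2\Gamma^2M^2}>2\Gamma^2\Lambda^{m-j-1}.$$

By (2) again, level $t_j$ of $A_{j,i}$ is empty. So $\operatorname{cl}(A_{j,i},g_j)$ is at least the size of level $t_j+1$ of $A_{j,i}$. The sets $A_{j,i}$ obtained in this way cover level $t_j+1$ of $X_j$, which has more than $K/\Gamma$ points. This proves the claim.

The claim and (3) give $K\le2\Gamma^3Q^{1/m}R$. Certifying systems that cover $Z_m$ therefore have total size at least

$$\frac{M}{2\Gamma^{m+3}Q^{1/m}}.$$

The choice of $m$ gives the stated bound. □

### Semidefinite Relaxations

Squares are easy for semidefinite programs, so we use $q_t(s)=(s-t)(s-t-1)$. For an integer $t$, this polynomial is nonnegative on the integers and equals $-1/4$ at $t+1/2$. Summing a psd factorization over the levels will produce a matrix polynomial whose determinant has too many roots.

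**Theorem 4.** *Let $A_x$, $x\in F$, be psd matrices of order $r$. Suppose that for every $g\in\mathbb Z^n$ and $t\in\mathbb Z$, some psd matrix $B$ satisfies $\operatorname{Tr}(A_xB)=q_t(g\cdot x)$ on $F$. Then $M=O(r^8n^{30})$.*

*Proof.* Restrict to the range of $\sum_xA_x$, which can only decrease $r$. After a congruence, with the inverse congruence applied to the matrices $B$, the average of the $A_x$ is the identity $\mathrm{Id}$. The set $F'=\{x:\operatorname{Tr}A_x\le2r\}$ then has at least $M/2$ points, and its matrices have Frobenius norm at most $2r$.

Put $\sigma=48rD^3$ and $U=n^2\sigma$, and let $g$ be $\sigma$-spread. Define

$$\Phi(s)=\sum_{x\in F':\,g\cdot x=s}A_x,\qquad N(s)=N_{F'}(s).$$

Lemma 2 gives $\mathbb E[\operatorname{err}_\sigma(\Phi/2r)^2+\operatorname{err}_\sigma(N)^2]\le8M$. So we can fix $g$ such that $\operatorname{err}_\sigma(\Phi)$ and $\operatorname{err}_\sigma(N)$ are both at most $\eta=6r\sqrt M$.

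Let $s_0$ maximize $N$, and put $N_0=N(s_0)\ge M/(2U)$. It suffices to prove $N_0<1000\eta U^2$. Indeed, this gives $\sqrt M<12000\,rU^3$, and $U=O(rn^5)$. Suppose instead that $N_0\ge1000\eta U^2$.

Let $I=[s_0-\sigma,s_0+\sigma]$. Choose polynomials $\widetilde\Phi$ and $\widetilde N$ of degree less than $D$ that approximate $\Phi$ and $N$ within $\eta$ at the integers of $I$. The coefficients of $\widetilde\Phi$ are symmetric matrices. Every point of $I$ is within $1/2$ of an integer of $I$, and $\sigma\ge4D^2$. Markov's polynomial inequality therefore gives

$$\max_I|p|\le2\max_{I\cap\mathbb Z}|p|\qquad\text{whenever }\deg p\le2D.\tag{4}$$

In particular, $|\widetilde N|\le3N_0$ and $|\widetilde N'|\le12D^2N_0/\sigma$ on $I$. It follows that $\widetilde N\ge N_0-\eta-N_0/4\ge N_0/2$ on $[s_0,s_0+rD]$.

Take an integer $t$ with $s_0\le t<s_0+rD$, and let $B$ be the matrix for $(g,t)$. We have $|q_t|\le4U^2$ on $[0,U]\cup I$. Averaging $\operatorname{Tr}(A_xB)$ over $F$ gives $\operatorname{Tr}B\le4U^2$. At every integer $s$,

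$$\operatorname{Tr}(\Phi(s)B)=N(s)q_t(s).$$

So the polynomial $\operatorname{Tr}(\widetilde\Phi(s)B)-\widetilde N(s)q_t(s)$ has absolute value at most $8\eta U^2$ at the integers of $I$. By (4), its absolute value is at most $16\eta U^2$ throughout $I$. With $\Psi=\widetilde\Phi+2\eta\,\mathrm{Id}$, we obtain

$$\operatorname{Tr}\big(\Psi(t+\tfrac12)B\big)\le-N_0/8+24\eta U^2<0.$$

Thus $\Psi(t+\frac12)$ has a negative eigenvalue. But $\Psi(t)\succeq\Phi(t)+\eta\,\mathrm{Id}$ is positive definite. Hence $\det\Psi$ is a nonzero polynomial with a root in $(t,t+\frac12)$. This holds for $rD$ values of $t$, while $\deg\det\Psi<rD$, a contradiction. □

### From Quadratic Polynomials to Edge Weights

*Proof of Theorems 1 and 2.* Both bounds are trivial when $M\le2n^2$, so assume $M>2n^2$. At most $n+1$ cliques have no edge. Hence some edge $uv$ lies in at least $M/n^2$ of the cliques that are optimal for $w_0$. Let $F$ be the family of these cliques containing $uv$, viewed as vertex incidence vectors.

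Let $f$ be a quadratic polynomial with integer coefficients. On $F$ we have $x_u=1$ and $x_i^2=x_i=x_ux_i$, and products of distinct nonadjacent coordinates vanish. So there is a weighting $w_f$ such that $f(C)-w_f(C)$ is constant on $F$. Put

$$K=\|w_f\|_1+2,\qquad w=K^2w_0+K\mathbf 1_{uv}-w_f.$$

Since $K^2>K+\|w_f\|_1$, every optimal clique for $w$ is optimal for $w_0$, and $w$ is positive if $w_0$ is. Since $K>\|w_f\|_1$, every optimal clique for $w$ also contains $uv$. The optimal cliques are therefore exactly the minimizers of $f$ on $F$, and

$$\operatorname{opt}(w)-w(C)=f(C)-\min_Ff\qquad(C\in F).\tag{5}$$

For Theorem 1, use Lemma 1 to turn the menu into systems, restrict them to $F$, and take $f$ from Theorem 3. By (5), any certificate for $w$ gives systems that certify $f$ and cover its zeros. The lost factor $n^2$ is absorbed by $2^{O(\Delta)}$, and the bit length follows from the definition of $w$.

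For Theorem 2, apply (5) to each $f(x)=q_t(g\cdot x)$, and use Lemma 1 with $\tau=\operatorname{opt}(w)+\min_Ff$. Theorem 4 then gives $M/n^2=O(R^8n^{30})$ for a formulation of size $R$. □

## Consequences for Exact Solvers

**Corollary 1.** *Let $G$ have $M$ cliques, and let $0<\varepsilon<1$. A smallest exact linear formulation for all weightings has size between $M^{1-\varepsilon}/n^{O(1/\varepsilon^2)}$ and $M+1$. The same estimates hold for linear extended formulations of $\operatorname{conv}\{xx^{\mathsf T}:x\in F\}$, for every set $F\subseteq\{0,1\}^n$ of $M\ge2$ points.*

*Proof.* For the upper bound, use one nonnegative multiplier per point. For the lower bound, apply Theorem 1, or Theorem 3 with LP duality, with $Q=1$. The weighted AM–GM inequality gives $2^{O(\Delta)}\le M^\varepsilon n^{O(1/\varepsilon^2)}$. □

**Corollary 2.** *Let $G$ have $\mu$ maximum cliques, and fix a menu of $2^{O(n\log n)}$ linear relaxations of polynomial size. For some positive weights of $O(n^2)$ bits, every certificate has at least*

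$$\mu\cdot2^{-O(n^{5/6}(\log n)^{2/3})}$$

*members. The same lower bound holds for the number of search nodes of MEWCat, even if its initial solution is optimal. In particular, its worst-case number of nodes is $3^{n/3\pm o(n)}$.*

*Proof.* We may assume that $G$ has an edge. The first statement is Theorem 1 with the all-ones weighting. It remains to place MEWCat in the framework.

A node of MEWCat has a partial clique $C$ and a candidate set $S$ of common neighbors. It selects a branching set $B\subseteq S$ and discards the cliques between $C$ and $C\cup(S\setminus B)$. Every other clique between $C$ and $C\cup S$ passes to a child.

If $B$ comes from the degree rule, the discarded cliques all extend by the pivot vertex, so none is optimal. Otherwise, $S\setminus B$ is partitioned into independent sets $I_1,\dots,I_k$, and the solver has checked that

$$\beta(w)=\max\Big\{w(C),\ \max_{v\in S\setminus B}\mathit{upper}(v)\Big\}$$

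is at most the incumbent weight. Here $\mathit{upper}$ is the bound of Liu, Xiao, and Zhou (2024). For fixed $(C,I_1,\dots,I_k)$, the function $\beta$ is a formula of size $O(n^3)$ built from edge weights and 0 by sums and maxima. Their derivation shows that it bounds the weight of each discarded clique for all nonnegative real weights.

Such a formula is the value of a linear program. Give each node of the formula a nonnegative variable, with value 1 at the root. Require each child of a sum to equal its parent, and the children of a maximum to add up to their parent. Let $z_e$ be the total value of the leaves labeled $e$. By induction on the formula, the resulting polytope $P_\beta$ satisfies $\max_{z\in P_\beta}w\cdot z=\beta(w)$.

The polyhedron $P_\beta-\mathbb R^E_{\ge0}$ has the same optimum for nonnegative weights. By separation, it contains the edge vector of every discarded clique. We thus have a relaxation of size $O(n^3)$, and there are at most $(n+2)^n$ choices of $(C,I_1,\dots,I_k)$. Every run yields a certificate from this menu with at most one member per node.

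Finally, the complete multipartite graph with $\lfloor n/3\rfloor$ parts of size 3, and the remaining vertices in singleton parts, has $3^{\lfloor n/3\rfloor}$ maximum cliques. The matching upper bound is Theorem 2 of Liu, Xiao, and Zhou (2024). □

**The entries of Table 1.** The lower bounds for MEWCP follow from Theorem 1 on complete multipartite graphs with parts of size 2 or 3. For the upper bounds, take the convex hull of the edge vectors of the maximal cliques and subtract $\mathbb R^E_{\ge0}$.

For MVWCP, formulations use vertex incidence vectors. If the minimum degree is at least $n-3$, the complement consists of paths and cycles. Its stable set polytope is described by $O(n)$ bound, edge, and odd-cycle inequalities. In any other graph, branch on a vertex with at least three non-neighbors. The recurrence $T(n)\le T(n-1)+T(n-4)$ leaves $O(1.381^n)$ subproblems of the first kind. The union construction of Balas (1998) combines them into one formulation.

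## Conclusions

For signed edge weights, the number of cliques determines the size of the best linear formulation on every graph, up to a factor $M^\varepsilon n^{O(1/\varepsilon^2)}$. For positive weights, the base $3^{1/3}$ is optimal for linear formulations and for the branch-and-bound solvers of Corollary 2. Vertex weights allow a strictly smaller base.

These are not time lower bounds for arbitrary algorithms. For example, the method of Williams (2005) beats enumeration on complete multipartite graphs with parts of size 3 and small weights. Two gaps also remain within our models. For positive weights, the lower bound counts cliques that can be optimal simultaneously, and these may be far fewer than the maximal cliques. For semidefinite programs, we do not know whether the exponent $1/8$ can be raised to $1-o(1)$ on every graph, and Theorem 2 does not cover weight-dependent branching.
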